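# On the Comparison of Linear and Elliptical Trajectories in Two-Dimensional Persistent Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main result of Lin and Cassandras on two-dimensional persistent monitoring, which asserts that widening a linear agent trajectory into a thin ellipse lowers the long-run uncertainty per unit of covered area. This assertion is false as stated, so it cannot be proved at full strength. We give a short proof of a corrected statement. For a uniform uncertainty inflow, the first-order change in cost is a positive multiple of the difference between two averages of the uncertainty growth rate, one over the edge of the covered region and one over its interior. Under a mild condition on the sensor, thin ellipses win when the line is short. They lose when it is long. We also show that the asserted inequality holds for every length if uncertainty is integrated over a fixed region. An explicit counterexample is included, using the parameter values of the original simulations.

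## I. Introduction

In *persistent monitoring*, mobile agents repeatedly sense an environment in which uncertainty builds up wherever it is left unobserved. Each location behaves like a queue that fills at a given rate and drains while an agent is nearby. The design problem is to choose trajectories that keep these queues small.

Smith, Schwager and Rus [3] studied speed control on a given closed path and characterized stability by comparing inflow and service over one cycle. Cassandras, Lin and Ding [2] treated one-dimensional mission spaces, where optimal trajectories are described by switching points and waiting times. For two-dimensional spaces, Lin and Cassandras [1] proposed optimizing over ellipses. Their justification is Proposition IV.1 of [1], according to which a thin ellipse outperforms the line segment with the same major axis. This result has motivated elliptical trajectories in later work, e.g., [4]. We are not aware of another proof or of a correction. Statement and equation numbers in [1] refer to its arXiv version, which is the one we examined.

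In this paper, we show that the proposition is false and determine what holds in its place. Widening the trajectory has two effects. It changes the service received by points that were already covered, and it adds new points to the covered region. The first effect is negligible to first order, as [1] argues. The second is discarded in [1] because of a sign error, and it can reverse the conclusion. We compute it exactly when the inflow is uniform.

The proof needs no polar coordinates, no derivatives of event times and no case analysis of the queue dynamics. Its ingredients are classical: Skorokhod's reflection formula [5], the per-cycle balance of [3, Lemma II.5], and the envelope argument associated with Danskin [6]. We derive what we need from each. The idea of eliminating the first effect by symmetry comes from [1], although we use reflection in the major axis instead of symmetry about the center.

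Section II states the model and the claim of [1]. In Section III we prove the corrected first-order formula. In Section IV we determine its sign for long and short trajectories and give a modified cost for which the claim is valid. Section V contains the explicit counterexample and Section VI concludes the paper.

## II. Single-Agent Problem Formulation

We use the setting of [1, Sections II and IV]. An agent at $s\in\mathbb R^2$ detects an event at $\omega=(x,y)$ with probability $p(\|\omega-s\|)$. Here $p$ is nonincreasing, $p(0)=1$, and $p$ vanishes beyond a sensing range $r$. The uncertainty $R(\omega,t)\ge0$ obeys

$$
\dot R(\omega,t)=\begin{cases}0,&\text{if }R(\omega,t)=0\text{ and }A(\omega)\le Bp(\|\omega-s(t)\|),\\ A(\omega)-Bp(\|\omega-s(t)\|),&\text{otherwise,}\end{cases}\tag{1}
$$

where $0<A(\omega)<B$.

Fix $a>0$. For $0\le b<a$, the agent moves at unit speed along the ellipse $z_b(\rho)=(a\cos\rho,\,b\sin\rho)$, starting from $\rho=\rho_0$. It reaches $z_b(\rho)$ at time

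$$
\ell_b(\rho)=\int_{\rho_0}^{\rho}v_b(\sigma)\,d\sigma,\qquad v_b(\sigma)=\sqrt{a^2\sin^2\sigma+b^2\cos^2\sigma}.
$$

One lap takes time $L_b\in[4a,2\pi a]$. The case $b=0$ is the linear trajectory, traversed back and forth. We write $R_b$ for the corresponding solution of (1).

For a horizon $T\ge2\pi a$, the *effective coverage region* is

$$
\Xi_b=\{\omega: Bp(\|\omega-z_b(\rho)\|)>A(\omega)\text{ for some }\rho\}.
$$

Denoting its area by $\Psi_b$, the cost in [1, (18)] is

$$
J(b)=\frac1{\Psi_b}\int_{\Xi_b}W_b(\omega)\,d\omega,\qquad W_b(\omega)=\int_0^TR_b(\omega,t)\,dt.\tag{2}
$$

The hypotheses of [1] are the following.

**Assumption 1:** $p$ is continuous.

**Assumption 2:** $A(\omega)=A(-\omega)$.

Proposition IV.1 of [1] asserts that, under these two assumptions,

$$
\lim_{T\to\infty,\ b\to0}\frac{\partial J(b)}{\partial b}<0.\tag{3}
$$

The argument in [1] also differentiates $p$. We therefore add an explicit regularity condition, which is in force throughout together with Assumption 1.

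**Assumption 3:** The interval $[0,r]$ is a finite union of closed intervals on each of which $p$ is $C^1$. The function $A$ is measurable, with $\sup A<B$. The initial uncertainty $R(\cdot,0)$ is bounded and measurable, and neither it nor $\rho_0$ depends on $b$.

The linear decay model $p(D)=(1-D/r)^+$ used in [1], [2] is admissible, where $w^+=\max\{w,0\}$. A constant $A$ satisfies Assumption 2, so any failure of (3) with constant $A$ refutes the proposition.

## III. Linear vs Elliptical Trajectories to First Order

The average detection probability over one lap is

$$
\bar p_b(\omega)=\frac1{L_b}\int_0^{2\pi}p(\|\omega-z_b(\rho)\|)\,v_b(\rho)\,d\rho.
$$

We will see that uncertainty under the linear trajectory grows at the long-run rate

$$
g(\omega)=\big[A(\omega)-B\bar p_0(\omega)\big]^+,\qquad \bar p_0(x,y)=\frac1{2a}\int_{-a}^ap\Big(\sqrt{(x-u)^2+y^2}\Big)\,du.\tag{4}
$$

When $A$ is constant, let $\gamma\in(0,r)$ be the smallest solution of $Bp(\gamma)=A$. Then $\Xi_0$ consists of the points at distance less than $\gamma$ from the segment, and $\Psi_0=4a\gamma+\pi\gamma^2$. With $e(x)=\sqrt{1-x^2/a^2}$, define two averages of $g$:

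$$
g_{\rm area}=\frac1{\Psi_0}\int_{\Xi_0}g(\omega)\,d\omega,\qquad g_{\rm edge}=\frac2{\pi a}\int_{-a}^ae(x)\,g(x,\gamma)\,dx.
$$

In what follows, $0\le c<b$. The symbol $o(1)$ denotes a quantity that tends to zero as $T\to\infty$ and $b\to0$ jointly, uniformly in $c$ and $\omega$. The symbol $O(1)$ denotes a uniformly bounded quantity. The next result replaces (3). We state it for difference quotients, so that no differentiability of $J$ is presupposed.

**Proposition III.1:** *If $A$ is constant, then*

$$
\frac{J(b)-J(c)}{(b-c)\,T^2}=\kappa+o(1),\qquad \kappa=\frac{\pi a}{2\Psi_0}\,\big(g_{\rm edge}-g_{\rm area}\big),\tag{5}
$$

*i.e., the first-order effect of widening the trajectory is decided by whether uncertainty grows faster on the newly covered edge than it does on average in the region already covered.*

**Proof.** We first obtain two estimates for $W_b$, neither of which requires $A$ to be constant. We then measure the added region.

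*Step 1: Growth of the uncertainty.* Fix $\omega$ and let

$$
X_b(\rho)=\int_{\rho_0}^\rho\big[A(\omega)-Bp(\|\omega-z_b(\sigma)\|)\big]v_b(\sigma)\,d\sigma
$$

be the net inflow up to time $\ell_b(\rho)$. By (1), the function $R_b(\omega,\ell_b(\rho))-X_b(\rho)$ starts at $R(\omega,0)$, is nondecreasing, and increases only while $R_b=0$. This gives the reflection formula

$$
R_b(\omega,\ell_b(\rho))=X_b(\rho)+\max\Big\{R(\omega,0),\ -\min_{\rho_0\le\sigma\le\rho}X_b(\sigma)\Big\}.\tag{6}
$$

The difference $X_b(\rho)-(A-B\bar p_b)\ell_b(\rho)$ is periodic and $O(1)$. Hence (6) yields $R_b(\omega,t)=t\,(A-B\bar p_b)^++O(1)$. Since $\bar p_b\to\bar p_0$ uniformly, integration gives

$$
W_b(\omega)=\tfrac12T^2\big(g(\omega)+o(1)\big).\tag{7}
$$

*Step 2: Dependence on $b$.* Over one lap, $\ell_b$ changes by $L_b$ and $X_b$ changes by $A(\omega)L_b-BQ_b(\omega)$, where $Q_b=L_b\bar p_b$. Allow $b$ to range over $(-a,a)$. The substitution $\rho\mapsto-\rho$ shows that $L_b$ and $Q_b$ are even in $b$.

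Their $b$-derivatives exist and are continuous in $(\omega,b)$. Indeed, the integrands are uniformly Lipschitz in $b$. Also, $\|\omega-z_b(\rho)\|^2$ is a nonconstant trigonometric polynomial in $\rho$, so the distance equals $0$ or a break point of $p$ only finitely often per lap. Thus, near any given $(\omega,b)$, the integrands are $C^1$ for all but finitely many $\rho$, and dominated convergence applies.

By evenness, both derivatives vanish at $b=0$. They tend to zero uniformly in $\omega$, because $Q_b(\omega)=0$ for $\|\omega\|>a+r$.

Each complete lap therefore contributes $o(1)(b-c)$ to $\ell_b-\ell_c$ and to $X_b-X_c$. An incomplete lap contributes $O(1)(b-c)$. At most $T/(4a)$ laps are completed by time $T$, so

$$
|\ell_b(\sigma)-\ell_c(\sigma)|+|X_b(\sigma)-X_c(\sigma)|=o(1)(b-c)T
$$

uniformly over $\sigma$ with $0\le\ell_c(\sigma)\le T$. For $t=\ell_c(\rho)\le T$, the bound $|\dot R_b|\le B$ and (6) give

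$$
|R_b(\omega,t)-R_c(\omega,t)|\le B\,|\ell_b(\rho)-\ell_c(\rho)|+2\max_{\rho_0\le\sigma\le\rho}|X_b(\sigma)-X_c(\sigma)|.
$$

Integrating over $t$, we obtain

$$
W_b(\omega)-W_c(\omega)=o(1)(b-c)T^2.\tag{8}
$$

*Step 3: The added region.* Let $A$ be constant and $b<\gamma$. Every point inside the ellipse is within distance $b$ of it, so $\Xi_b$ is the open $\gamma$-neighborhood of the filled ellipse. That is, $\Xi_b=\{(x,y):|x|<a+\gamma,\ |y|<H_b(x)\}$, where

$$
H_b(x)=\max_{|u|\le a,\ |x-u|\le\gamma}\Big[b\,e(u)+\sqrt{\gamma^2-(x-u)^2}\Big].
$$

If $u_b$ and $u_c$ are maximizers for $H_b(x)$ and $H_c(x)$, then

$$
0\le e(u_c)\le\frac{H_b(x)-H_c(x)}{b-c}\le e(u_b)\le1.
$$

In particular, $\Xi_c\subset\Xi_b$. As $b\to0$, both maximizers tend to the unique maximizer for $H_0(x)$, which is the point of $[-a,a]$ nearest to $x$. The quotient thus tends to $e(x)$ for $|x|\le a$, where $H_0(x)=\gamma$, and to $0$ for $|x|>a$. By dominated convergence, every continuous function $\phi$ that is even in $y$ satisfies

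$$
\frac1{b-c}\int_{\Xi_b\setminus\Xi_c}\phi(\omega)\,d\omega\ \longrightarrow\ 2\int_{-a}^ae(x)\,\phi(x,\gamma)\,dx.\tag{9}
$$

Taking $\phi=1$ gives $(\Psi_b-\Psi_c)/(b-c)\to\pi a$.

*Step 4: Comparison of the costs.* The definition (2) gives the identity

$$
\Psi_b\,[J(b)-J(c)]=\int_{\Xi_c}(W_b-W_c)\,d\omega+\int_{\Xi_b\setminus\Xi_c}\big(W_b-J(c)\big)\,d\omega.\tag{10}
$$

Divide by $(b-c)T^2$. The first integral then tends to zero by (8). By (7), the second integrand is $\frac12T^2(g-g_{\rm area}+o(1))$. By (9), the second term therefore tends to $\frac{\pi a}2(g_{\rm edge}-g_{\rm area})$. Since $\Psi_b\to\Psi_0$, this proves (5). $\blacksquare$

Thus, if $\kappa>0$, there are $b_0>0$ and $T_0$ such that

$$
J(b)-J(c)\ge\tfrac12\kappa T^2(b-c)\qquad\text{for all }T\ge T_0,\quad0\le c<b\le b_0.\tag{11}
$$

In this range $J$ is strictly increasing in $b$, and $\partial J/\partial b\ge\kappa T^2/2$ wherever the derivative exists. Hence (3) fails whether the limits are taken jointly or in either order, and dividing $J$ by $T$ or $T^2$ does not restore it. If $\kappa<0$, the inequality in (11) is reversed and (3) holds, with limit $-\infty$. We make no claim about the borderline case $\kappa=0$.

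**Remark 1.** The error in [1] occurs between its equations (23) and (25). The polar radius of the ellipse is $G=ab/\sqrt{b^2\cos^2\vartheta+a^2\sin^2\vartheta}$. The limit of $\partial G/\partial b$ as $b\to0$ is taken there to be $1/\sin\vartheta$, and the boundary contributions at $\vartheta$ and $\vartheta+\pi$ are then cancelled. The correct limit is $1/|\sin\vartheta|$, so these contributions add: the region grows on both sides of the segment. The lost boundary term corresponds to $g_{\rm edge}$ in (5).

**Remark 2.** A similar comparison holds for nonconstant $A$. Once $Bp(b)>\sup A$, the filled ellipse lies in $\Xi_b$. Points outside it are at least as close to the ellipse as to the segment, so $\Xi_0\subset\Xi_b$. Then (7), (8) and (10) with $c=0$ give

$$
J(b)-J(0)=\frac{T^2}{2\Psi_b}\left[\int_{\Xi_b\setminus\Xi_0}(g-g_{\rm area})\,d\omega+o(1)\,(b+\Psi_b-\Psi_0)\right].
$$

## IV. When Elliptical Trajectories Outperform Linear Ones

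### A. Long and Short Trajectories

We now keep the sensor and the inflow fixed and vary the length of the segment. The following result shows that both signs occur in (5).

**Proposition IV.1:** *Let $A$ be constant.*

*(i) For all sufficiently large $a$, we have $\kappa>0$, i.e., the linear trajectory outperforms all sufficiently thin ellipses and (3) is false.*

*(ii) If $p'(\gamma)$ exists and is negative, then for all sufficiently small $a$ we have $\kappa<0$, and (3) is true.*

**Proof.** *(i)* Let $q(y)=\int_{\mathbb R}p(\sqrt{u^2+y^2})\,du\le2r$. By (4), $2a\,\bar p_0(x,y)\le q(y)$, with equality when $|x|\le a-r$. For $a\ge Br/A$ we thus have $g=A-B\bar p_0$ everywhere, and

$$
\frac{2a}B\,(g_{\rm edge}-g_{\rm area})\ge\frac{2(a-r)}{4a\gamma+\pi\gamma^2}\int_{-\gamma}^\gamma q(y)\,dy-q(\gamma).
$$

As $a\to\infty$, the right side tends to $\frac1{2\gamma}\int_{-\gamma}^\gamma[q(y)-q(\gamma)]\,dy$. This is positive. Indeed, for $|y|<\gamma$ the integrand defining $q(y)$ dominates the one defining $q(\gamma)$, and it does so strictly near $u=0$.

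*(ii)* Put $k=-Bp'(\gamma)>0$, so that $A-Bp(\gamma+\delta)=k\delta+o(\delta)$. In this part, the error terms refer to $a\to0$ and are uniform in the other variables.

For $|x|,|u|\le a$, the distance from $(x,\gamma)$ to $(u,0)$ is $\gamma+(x-u)^2/(2\gamma)+O(a^4)$. Averaging over $u$ gives $g(x,\gamma)=\frac k{2\gamma}(x^2+a^2/3)+o(a^2)$. The mean of $x^2$ with weight $e(x)$ is $a^2/4$, so

$$
g_{\rm edge}=\frac{7ka^2}{24\gamma}+o(a^2).
$$

Next, consider the points of $\Xi_0$ of the form

$$
\omega=(a,0)+(\gamma-a\zeta)(\cos\vartheta,\sin\vartheta),\qquad|\vartheta|<\pi/2,\quad0<\zeta<\cos\vartheta.
$$

Their distance to $(u,0)$ is $\gamma-a\zeta+(a-u)\cos\vartheta+O(a^2)$, so $g(\omega)=ka(\cos\vartheta-\zeta)+o(a)$. The area element is $a(\gamma-a\zeta)\,d\zeta\,d\vartheta$. These points and their mirror images at the other end of the segment thus contribute $\pi\gamma ka^2/2+o(a^2)$ to $\int_{\Xi_0}g$. Since $g\ge0$ and $\Psi_0\to\pi\gamma^2$,

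$$
g_{\rm area}\ge\frac{ka^2}{2\gamma}+o(a^2).
$$

As $7/24<1/2$, we get $g_{\rm edge}<g_{\rm area}$ for small $a$. $\blacksquare$

### B. A Fixed Region of Integration

The argument in [1] ends with a formula, numbered (39) there, in which only the normalizing area contributes to the derivative. This is the correct leading term for a different cost. Let $\Omega$ be a bounded measurable set that does not depend on $b$, such as the mission space, and define

$$
\tilde J(b)=\frac{N(b)}{\Psi_b},\qquad N(b)=\int_\Omega W_b(\omega)\,d\omega.
$$

We assume that $\int_\Omega g>0$. This holds, for example, if a part of $\Omega$ of positive area is beyond sensing range of the segment.

**Proposition IV.2:** *Suppose that $\Psi_b-\Psi_c\ge\eta\,(b-c)$ for some $\eta>0$ and all sufficiently small $0\le c<b$. Then*

$$
\limsup_{T\to\infty,\ b\to0}\ \frac{\tilde J(b)-\tilde J(c)}{(b-c)\,T^2}<0.
$$

*If $A$ is constant, the hypothesis holds for every $a>0$, and the quotient converges to $-\frac{\pi a}{2\Psi_0^2}\int_\Omega g$.*

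**Proof.** We have

$$
\tilde J(b)-\tilde J(c)=\frac{N(b)-N(c)}{\Psi_b}-N(c)\,\frac{\Psi_b-\Psi_c}{\Psi_b\Psi_c}.
$$

The areas are bounded above, and they are bounded away from zero because $\sup A<B$. The first term is $o(1)(b-c)T^2$ by (8), while $N(c)=\frac12T^2(\int_\Omega g+o(1))$ by (7). This proves the inequality. For constant $A$, apply (9) with $\phi=1$. $\blacksquare$

The first-order gain in Proposition IV.2 comes entirely from the denominator. By (8), the total uncertainty $N$ has no first-order change in $b$ at the scale $T^2$.

## V. A Numerical Counterexample

We take the linear decay model with the parameter values of [1, Section VII]:

$$
p(D)=(1-D/4)^+,\qquad B=6,\qquad A=0.2,\qquad R(\omega,0)=2.
$$

Assumptions 1–3 hold, and $\gamma=58/15<4$. We show that **(3) is false for every $a\ge4$**. This includes the value $a=5$ used to initialize ellipses in [1]. For that value and $b\le1$, the region $\Xi_b$ fits inside the $20\times10$ mission space used there.

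Write $h=A-g=\min\{A,B\bar p_0\}$. We compare the two averages of $h$.

On the edge $y=\gamma$, the quantity $Bp(\sqrt{(x-u)^2+\gamma^2})$ is at most $A$. It vanishes for $|x-u|\ge1.1$, since $16-\gamma^2=236/225<1.1^2$. By (4), $h(x,\gamma)\le1.1A/a$, and therefore

$$
g_{\rm edge}\ge A-1.1\,A/a.
$$

Now consider the rectangle $|x|\le a$, $|y|\le2$, which lies in $\Xi_0$. For each of its points, the set of $u\in[-a,a]$ with $|x-u|\le2$ has length at least $2$. For such $u$, the distance to $(u,0)$ is less than $3$, so $p\ge1/4$. Hence $B\bar p_0\ge3/(2a)=7.5A/a$. Since $a\ge4$, it follows that $h\ge4A/a$ on the rectangle. The fraction of $\Xi_0$ that the rectangle occupies is

$$
\frac{8a}{4a\gamma+\pi\gamma^2}>\frac{a}{2(a+\pi)}\ge\frac2{4+\pi}>0.28.
$$

Because $h\ge0$ elsewhere, we obtain

$$
g_{\rm area}<A-1.12\,A/a.
$$

Thus $g_{\rm edge}>g_{\rm area}$, so $\kappa>0$. By (11), for all sufficiently long horizons, every sufficiently thin ellipse has a strictly higher cost (2) than the linear trajectory.

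## VI. Conclusion

We have shown that Proposition IV.1 of [1] does not hold under its stated assumptions. For uniform inflow and a piecewise smooth sensing function, it is replaced by the formula (5). This formula confirms the claimed inequality when $g_{\rm edge}<g_{\rm area}$ and reverses it when $g_{\rm edge}>g_{\rm area}$, and both cases occur. The claimed inequality does hold for every length when the region of integration is held fixed. These results concern thin ellipses only. They do not bear on the algorithms of [1] for optimizing within the class of ellipses, which do not depend on the proposition.
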